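# Counting Critics: What Centralization Is Worth under Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized and decentralized critics give the same expected policy gradient when both hold exact history values. Critics trained by temporal-difference learning on truncated histories do not hold exact values, and we show that their gradients can be exact opposites. We therefore ask how much extra critic memory it takes to replace centralization. We prove that in every finite Dec-POMDP the squared gradient biases, summed over all critic memory lengths, are at most $p\sigma^2$. Here $\sigma^2$ is the variance of the true action value and $p$ is the number of distinct critics in the team. No filter stability or mixing rate is assumed. For average reward, the factor $p$ is exact for every assignment of information to critics, and the best average over $L$ memory lengths has worst-case squared bias exactly $p\sigma^2/L$. Thus $n$ decentralized critics need $n$ times as many memory lengths as one centralized critic, and so do $n$ critics that each miss just one teammate. Under discounting, we determine the centralized worst case exactly and the decentralized one within a factor of four.

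## 1 Introduction

Many multi-agent actor-critic methods train decentralized actors with a centralized critic [5, 12]. Lyu, Xiao, Daley and Amato [13] examined this choice. They concluded that centralization leaves the expected gradient unchanged and can only increase its variance. They also suggested that a centralized critic is less biased in practice, because it tracks changing policies better.

Their analysis truncates histories to a fixed length in order to obtain a stationary distribution. Truncation has a second effect: the next history no longer determines the current one. The true values then need not satisfy the critic's Bellman equation, and a bias remains after unlimited training.

A designer has two ways to give such a critic more information without changing the actors. The critic can see more agents, or it can look further into the past. The second option needs no communication. In this paper we determine the rate of exchange between the two.

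First, we show that the biases at all memory lengths share one finite budget. The budget is proportional to the number of distinct critics and does not depend on what they see.

Second, we show that this dependence is unavoidable. For average reward we find the exact worst case for every assignment of information to critics. Centralization helps because the critic is *shared*. Giving separate critics almost all of the joint history leaves the worst case unchanged.

Finally, we show that no comparison holds problem by problem. Either critic type can reverse the gradient while the other is exact, and the variance ordering of [13] can also reverse.

## 2 Related Work

The journal version of [13] uses complete histories and exact values [14], and our counterexamples do not apply to it. Kuba et al. [9] bound the excess variance of centralized estimators, also with exact values. Critics that see both the state and the history are unbiased [1]. Our critics never see the state.

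Singh, Jaakkola and Jordan [18] showed that temporal-difference (TD) learning has the wrong fixed point under partial observability. Gözel [6] computes the effect on an actor in a linear-quadratic model. The closest general bounds concern a single agent. Cayci, He and Srikant [4] reduce the aliasing error with $m$-step returns, at rate $\gamma^{m/2}$ times a polynomial in $1/(1-\gamma)$. Lambrechts, Ernst and Mahajan [10] show that access to the state removes this error. The guarantees for long windows in [4, 7] assume filter stability. Yu [3] bounds the average-reward error in terms of a mixing factor.

Ollivier [16] controls gradient bias without a horizon factor through the Dirichlet norm. TD minimizes that norm for reversible chains, and Liu and Olshevsky [11] extend the connection beyond reversibility. These results treat one critic with one input space. To our knowledge, neither summability across memory lengths nor the dependence on the number of critics has been established before.

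Our proofs borrow three ideas. A backward TD equation driven by policy scores appears in Morimura et al. [15]. Telescoping over window lengths is used for prediction by Sharan et al. [17]. Our main lower bound adapts Burke's observation that the past output of a stationary queue can be independent of its present length [2].

## 3 Background

### 3.1 Dec-POMDPs

We consider a Dec-POMDP with $n$ agents, finitely many states, actions and observations, and team reward $r_t=R(s_t,\boldsymbol a_t,s_{t+1})$. As in [13], agent $i$'s history of length $m$ is
$$h^m_{i,t}=(a_{i,t-m},o_{i,t-m+1},\dots,a_{i,t-1},o_{i,t}).$$
The actors have memory $k\ge1$. They draw actions independently from positive, smooth policies $\pi_i(a_i\mid h_i^k;\theta_i)$ with separate parameters. We run the Markov chain $(s_t,\boldsymbol h^k_t,\boldsymbol a_t)_{t\in\mathbb Z}$ in stationarity on one recurrent class. The discount factor is $\gamma\in(0,1]$, where $\gamma=1$ means average reward.

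**Notation.** We work with mean-zero functions of the trajectory, with $\langle f,f'\rangle=\mathbb E[ff']$. The unitary operator $U$ shifts a variable one step into the future. The $\sigma$-field $\mathcal F_t$ contains the trajectory up to and including $\boldsymbol a_t$.

Let $r=r_0-\mathbb Er_0$. The true action value $Q$ is the mean-zero function of $(s_0,\boldsymbol h_0^k,\boldsymbol a_0)$ satisfying
$$Q=\mathbb E[r+\gamma UQ\mid\mathcal F_0]. \tag{1}$$
We write $\sigma^2=\|Q\|^2$ for its variance. Centering changes values by constants and does not affect expected gradients.

Agent $i$'s score is $\psi_i=\nabla_{\theta_i}\log\pi_i(a_{i,0}\mid h^k_{i,0})$, and the true gradient is $g_i=\mathbb E[\psi_iQ]$. For $\gamma=1$ this is the gradient of the average reward. For $\gamma<1$ it is $1-\gamma$ times the gradient of the discounted return, with the start distribution frozen at the current stationary one [19]. Scores of different agents are orthogonal, and every score is orthogonal to all $\mathcal F_{-1}$-measurable variables.

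### 3.2 Multi-Agent Actor Critic Methods

Agent $i$ uses a critic with a **view** $S_i$, a set of agents containing $i$. We write $p$ for the number of distinct views and $\omega$ for the largest number of views of which none contains another.

| Method | View $S_i$ | $p$ | $\omega$ |
|---|---|---|---|
| Centralized critic (IACC) | all agents | $1$ | $1$ |
| Decentralized critics (IAC) | $\{i\}$ | $n$ | $n$ |
| Leave one out | all but agent $i+1 \bmod n$ | $n$ | $n$ |
| Nested | $\{1,\dots,i\}$ | $n$ | $1$ |

*Table 1: Four assignments of views, for $n\ge2$.*

A critic with view $S$ and **depth** $\ell\ge1$ takes the input $(h_{j,0}^{k+\ell-1},a_{j,0})_{j\in S}$. At depth one it has the same memory as the actors. Let $H^S_\ell$ be the space of mean-zero functions of this input, and let $P^S_\ell$ be the orthogonal projection onto it. The converged tabular critic is the fixed point of the expected one-step TD backup:
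$$q^S_\ell=P^S_\ell(r+\gamma Uq^S_\ell). \tag{2}$$
It exists and is unique (Appendix A.1). At depth one, the backups for IACC and IAC are those studied in [13].

### 3.3 Measuring Bias

The team's bias $b_\ell$ has components $b_{i,\ell}=\mathbb E[\psi_iq_\ell^{S_i}]-g_i$. We measure it in the norm associated with the natural gradient [8]:
$$\|b\|_*^2=\sum_i b_i^\top F_i^{+}b_i,\qquad F_i=\mathbb E[\psi_i\psi_i^\top],$$
where $F_i^+$ is the pseudoinverse. This norm is invariant under reparameterization. Since $\|g\|_*$ is the length of the projection of $Q$ onto the span of the scores, we always have $\|g\|_*\le\sigma$. Hence $\sigma$ is the natural unit for bias.

We also consider averaged critics $\sum_{\ell\le L}\alpha_\ell q_\ell^{S_i}$, where $\sum_\ell\alpha_\ell=1$. Their bias is $b_\alpha=\sum_\ell\alpha_\ell b_\ell$. A single depth is a special case.

## 4 Bias Analysis

We first bound the bias in every environment and then show that the bound is sharp. A small game illustrates the mechanism.

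### 4.1 One Budget for All Depths

Although bootstrapping propagates errors over an unbounded horizon, the actor's error depends on only one forgotten step. Fix a view and omit it from the notation.

**Lemma 1.** *Let $\psi$ be orthogonal to all $\mathcal F_{-1}$-measurable variables. Suppose that $\psi,U^{-1}\psi,\dots,U^{-(j-1)}\psi\in H_\ell$ for some $j\ge1$. Define $w\in H_\ell$ and $e$ by*
$$w=P_\ell(\psi+\gamma U^{-1}w),\qquad e=\psi+\gamma U^{-1}w-w. \tag{3}$$
*Then $e\in H_{\ell+1}$, $e\perp H_\ell$, and*
$$\langle\psi,q_\ell-Q\rangle=-\langle e,Q\rangle,\qquad \|e\|\le\gamma^j\|\psi\|.$$

**Theorem 1.** *For every Dec-POMDP, joint policy, assignment of views and $\gamma\in(0,1]$,*
$$\|b_\ell\|_*^2\le\gamma^{2\ell}\sum_S\|P^S_{\ell+1}Q-P^S_\ell Q\|^2, \tag{4}$$
*where $S$ ranges over the distinct views. Consequently,*
$$\sum_{\ell=1}^\infty\gamma^{-2\ell}\|b_\ell\|_*^2\le\sum_S\|Q-P_1^SQ\|^2\le p\sigma^2, \tag{5}$$
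*and every averaged critic satisfies*
$$\|b_\alpha\|_*^2\le p\,\kappa(\alpha)\,\sigma^2,\qquad \kappa(\alpha)=\sum_\ell\alpha_\ell^2\gamma^{2\ell}. \tag{6}$$

*Proof sketch:* The variable $w$ is the critic's reconstruction of the accumulated scores, and $e$ is the part lost when the window advances. By stationarity, the variance lost at each step cannot exceed the variance that a new score brings in. The losses at different depths lie in orthogonal subspaces, so their correlations with $Q$ are square-summable. Agents that share a critic are covered by a single application of the lemma. Appendices A.1 and A.2 give the full proofs.

### 4.2 The Exact Worst Case

The factor $p$ comes from adding one bound per critic, which might seem wasteful. Different agents have orthogonal scores, and their views may overlap heavily. For average reward, however, nothing is lost.

**Theorem 2.** *Fix $n$, $k$, the views, $\gamma$ and the weights $\alpha$. Let $W$ be the supremum of $\|b_\alpha\|_*^2/\sigma^2$ over all finite Dec-POMDPs and memory-$k$ actors with $\sigma>0$.*

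*(a) If $\gamma=1$, then $W=p\,\kappa(\alpha)$.*

*(b) For every $\gamma\in(0,1]$, we have $\max\{1,\omega/4\}\,\kappa(\alpha)\le W\le p\,\kappa(\alpha)$. Moreover, $W/\kappa(\alpha)\to p$ as $\gamma\to1$.*

*The lower bounds $p\,\kappa(\alpha)$ in (a) and $\omega\kappa(\alpha)/4$ in (b) hold even for environments whose rewards do not depend on the actions.*

*Proof sketch:* The reward is determined by a sequence of hidden coins. Each critic sees a bounded scoreboard that accumulates one agent's actions together with these coins, and it credits that agent with the coins' effect. Every critic thus claims the same piece of luck for a different agent.

The difficulty is that a critic with a large view can also read the scoreboards of smaller views. We connect the scoreboards in series, so that each passes a slightly altered coin to the next. A bijection shows that the outgoing coin is exactly independent of all the scoreboards it has passed. Seeing them is therefore of no help. Appendices A.3 and A.4 give the full proof.

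### 4.3 The Receipt Game as an Intuitive Example

Agent 1 chooses $x_t\in\{\pm1\}$ with probability proportional to $e^{\theta_1x_t}$. Agent 2's actions have no effect. After each choice the environment tosses a fair coin $d_t\in\{\pm1\}$ and issues a receipt $z_{t+1}=x_t+d_t$. The reward is
$$r_t=d_{t-1}-\tfrac\gamma4x_t,$$
so $x_t=-1$ is always the better choice.

The labels of agent 1's two actions are randomly swapped at every step. A depth-one critic can decode the current choice but not the previous one (Appendix A.3). Such a critic learns that high receipts come with high rewards and that $x_t=+1$ raises the next receipt. Bootstrapping joins these two true statements into a false one.

We consider two versions. In version A, agent 1 sees the receipt and agent 2 sees the last coin. In version B, the receipt is split into two random shares, one per agent, and the coin is hidden.

**Proposition 1.** *For every $k\ge1$, $\gamma\in(0,1]$ and $\theta_1\in\mathbb R$, the depth-one expected gradients for agent 1 are as in Table 2.*

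| | True | IAC | IACC |
|---|---|---|---|
| Version A | $-1$ | $+1$ | $-1$ |
| Version B | $-1$ | $-1$ | $+1$ |

*Table 2: Expected gradients, in units of $\frac\gamma4\operatorname{sech}^2\theta_1$.*

The proof is in Appendix A.5. In each version, the gradient flow of one method approaches the best policy and that of the other approaches the worst, from every initialization. In particular, Lemmas 1 and 2 and Theorem 1 of [13] do not hold for truncated histories without further assumptions.

## 5 Variance Analysis

Theorem 2 of [13] states that the centralized update has at least the variance of the decentralized one. Truncation can reverse this ordering as well. With the counterfactual baseline of [5], however, the variance is bounded uniformly over views and depths.

**Proposition 2.** *(a) For every $k,L\ge1$ there is a two-agent problem in which both depth-one critics give the true expected gradient, and*
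$$\operatorname{Var}\big(\psi_1q_1^{\{1\}}\big)=\sum_{u=1}^L\gamma^{2u},\qquad \operatorname{Var}\big(\psi_1q_1^{\{1,2\}}\big)=1.$$

*(b) In any problem, let $\hat A$ be $q_\ell^{S_i}$ minus its average over $a_{i,0}\sim\pi_i(\cdot\mid h^k_{i,0})$. Then $\mathbb E\hat A^2\le(1+\gamma^2)\sigma^2$. The same bound holds for every convex combination of depths.*

*Proof sketch:* In (a), the decentralized critic adds up many anticipated rewards and misses the later rewards that cancel them. Part (b) applies Lemma 1 with $\hat A$ in place of a score. See Appendix A.6.

The ratio in (a) exceeds one for large $L$ whenever $\gamma^2>1/2$, and it is unbounded at $\gamma=1$. By (b), if $|\psi_i|\le B$, then the update $\psi_i\hat A$ has total variance at most $2B^2\sigma^2$, however many depths are averaged.

## 6 Discussion

### 6.1 Memory in Exchange for Centralization

Among weights on $L$ depths, Cauchy–Schwarz shows that $\kappa$ is minimized by $\alpha_\ell\propto\gamma^{-2\ell}$. The minimum is $(\sum_{\ell\le L}\gamma^{-2\ell})^{-1}$.

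For average reward, Theorem 2 then has two consequences. A single depth, however large, has $W=p$. The uniform average of $L$ depths has
$$W=p/L.$$
IAC therefore needs exactly $nL$ depths to match the guarantee of IACC with $L$ depths. The leave-one-out and nested critics of Table 1 need just as many. Discounting lowers the price: by Theorem 2(b), an additional $\lceil\log n/(2\log(1/\gamma))\rceil$ depths suffice.

These statements concern the team. The same proofs show that one agent's worst-case squared bias is $\kappa(\alpha)\sigma^2$ under every view. A shared critic prevents the agents from all reaching that worst case at once.

### 6.2 Policy Learning

Let $\gamma=1$, and suppose the chain has a single recurrent class. Consider the natural-gradient flow $\dot\theta_i=F_i^{-1}(g_i+b_{i,\alpha})$ with the uniform average of $L$ depths. Assume that each $F_i$ is invertible and that $\sigma\le\bar\sigma$ along the path. The average reward $J$ satisfies
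$$\dot J=\langle g,g+b_\alpha\rangle_*\ge\tfrac12\|g\|_*^2-\tfrac12\|b_\alpha\|_*^2.$$
Integrating and applying (6) gives
$$\frac1T\int_0^T\|g\|_*^2\,d\tau\le\frac{2(\max R-\min R)}{T}+\frac{p\bar\sigma^2}{L}.$$
Fully decentralized one-step critics therefore suffice for approximate stationarity, with no change to the actors' memory.

### 6.3 Scalability and Limitations

Tabular critics grow exponentially with depth, but Theorem 1 does not require them. Its proof uses only that the $H_\ell$ are finite-dimensional spaces of mean-zero $\mathcal F_0$-measurable variables, that $H_1$ contains the relevant scores, and that $H_\ell+U^{-1}H_\ell\subseteq H_{\ell+1}$. It thus covers linear critics on $\ell$ stacked frames of any centered feature vector that includes those scores. Here $p$ counts distinct feature vectors, and each critic's size is linear in $\ell$.

Our results concern converged, on-policy, one-step critics. We do not address sample complexity or global optimality, and we report no experiments. The constants contain no horizon or mixing time, although $\sigma$ itself can grow with either. For fixed $\gamma<1$, we leave open the gap between $\omega/4$ and $p$. It is a factor of four for IAC and can be larger for nested views.

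## 7 Conclusion

We have compared centralized and decentralized critics at their actual fixed points on truncated histories. Our findings are:

1. The biases at all memory lengths share a budget of $\sigma^2$ per distinct critic.
2. For average reward this budget is exact, so centralization is worth a factor of $n$ in depth.
3. That gain comes from sharing one critic, and widening separate critics does not provide it.
4. On a particular problem, either critic type can be the one that points the wrong way.

A natural next step is to weigh this exchange against the cost of learning wider or deeper critics from samples.

## A Proofs

### A.1 Lemma 1: The Forgotten Step

We first check that (2) and (3) have unique solutions. Suppose $f\in H_\ell$ is nonzero and $f=\gamma P_\ell Uf$. Since $\|Uf\|=\|f\|$, we must have $\gamma=1$ and $P_\ell Uf=Uf$. Hence $Uf=f$. The stationary chain is ergodic, so $f$ is constant, which is impossible for a nonzero variable of mean zero. Thus $I-\gamma P_\ell U$ is invertible on the finite-dimensional space $H_\ell$. The same argument applies to $U^{-1}$.

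By (3), $e\perp H_\ell$. The depth-$(\ell+1)$ input at time $0$ determines the depth-$\ell$ inputs at times $0$ and $-1$, so $e\in H_{\ell+1}$.

The variable $w$ lies in $H_\ell$ and is $\mathcal F_0$-measurable. Equations (2) and (1) therefore give
$$\langle w,(I-\gamma U)q_\ell\rangle=\langle w,r\rangle=\langle w,(I-\gamma U)Q\rangle.$$
Using $\psi=(I-\gamma U^{-1})w+e$ and $e\perp q_\ell$, we obtain
$$\langle\psi,q_\ell-Q\rangle=\langle w,(I-\gamma U)(q_\ell-Q)\rangle+\langle e,q_\ell-Q\rangle=-\langle e,Q\rangle.$$

It remains to bound $e$. Both sides of $w+e=\psi+\gamma U^{-1}w$ are orthogonal sums, the right side because $U^{-1}w$ is $\mathcal F_{-1}$-measurable. Hence
$$\|e\|^2=\|\psi\|^2-(1-\gamma^2)\|w\|^2. \tag{7}$$
The variables $U^{-u}\psi$ for $0\le u<j$ are pairwise orthogonal and lie in $H_\ell$. Taking their inner products with the first equation in (3) gives
$$\langle w,\psi\rangle=\|\psi\|^2,\qquad \langle w,U^{-u}\psi\rangle=\gamma\langle w,U^{-(u-1)}\psi\rangle\quad(1\le u<j).$$
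So $\langle w,U^{-u}\psi\rangle=\gamma^u\|\psi\|^2$, and Bessel's inequality yields $\|w\|^2\ge\|\psi\|^2\sum_{u<j}\gamma^{2u}$. Substituting into (7) gives $\|e\|^2\le\gamma^{2j}\|\psi\|^2$. ∎

### A.2 Theorem 1: The Bias Budget

For each distinct view $S$, let $\Psi_S$ be the span of the score coordinates of the agents with $S_i=S$. The term $b_{i,\ell}^\top F_i^+b_{i,\ell}$ is the squared length of the projection of $q_\ell^{S_i}-Q$ onto agent $i$'s score coordinates. Different agents have orthogonal scores, so
$$\|b_\ell\|_*^2=\sum_S\ \sup_{\psi\in\Psi_S,\ \|\psi\|\le1}\langle\psi,q^S_\ell-Q\rangle^2.$$

Every $\psi\in\Psi_S$ lies in $H_1^S$, so $U^{-u}\psi\in H^S_\ell$ for $0\le u<\ell$. Lemma 1 applies with $j=\ell$ and gives
$$|\langle\psi,q_\ell^S-Q\rangle|=|\langle e,(P^S_{\ell+1}-P^S_\ell)Q\rangle|\le\gamma^\ell\|\psi\|\,\|(P^S_{\ell+1}-P^S_\ell)Q\|.$$
This proves (4).

For fixed $S$, the increments $(P^S_{\ell+1}-P^S_\ell)Q$ are projections of $Q-P_1^SQ$ onto mutually orthogonal subspaces. Summing over $\ell$ proves (5). Finally,
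$$\|b_\alpha\|_*\le\sum_\ell\big(|\alpha_\ell|\gamma^\ell\big)\big(\gamma^{-\ell}\|b_\ell\|_*\big),$$
and (6) follows from Cauchy–Schwarz and (5). ∎

### A.3 Lemma 2: Controlling What a Critic Sees

All our examples use the following reduction. A *base system* is a finite controlled Markov chain with rewards and controls $x_{i,t}\in\{\pm1\}$. The controls are drawn independently, with probabilities proportional to $e^{\theta_ix}$, and the system runs in an ergodic stationary regime. It has finitely many *signals* $z_{j,t}$, which are functions of its state at time $t$. Signal $j$ has a nonempty *audience* $C_j$ of agents.

For a view $S$ and depth $\ell$, define the *decoded window*
$$D^S_\ell=\big((x_{i,u})_{i\in S},\ (z_{j,u})_{j:\,C_j\subseteq S}\big)_{-\ell<u\le0}.$$

**Lemma 2.** *For every base system and $k\ge1$, there is a finite Dec-POMDP with memory-$k$ actors that has the same rewards and true action value. Its scores are $\psi_i=x_{i,0}-\tanh\theta_i$. For every mean-zero function $f$ of the base trajectory,*
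$$P^S_\ell f=\mathbb E[f\mid D_\ell^S].$$

*Proof.* Encode each signal in a finite cyclic group. At each step, split it into fresh shares, one per member of its audience, distributed uniformly subject to summing to the signal. Let $y_{i,t}$ be the vector of agent $i$'s shares.

The environment draws fresh independent uniform keys $\xi_{i,t}\in\{\pm1\}$ and $\zeta_{i,t}$, the latter in the group containing $y_{i,t}$. Define
$$o_{i,t}=(\xi_{i,t},\ \zeta_{i,t},\ y_{i,t}+\zeta_{i,t-k+1}),\qquad x_{i,t}=a_{i,t}\,\xi_{i,t-k+1}.$$
The state stores the base state, the last $k$ keys and the current observations. The actor is $\pi_i(a\mid h^k_{i,t})\propto\exp(\theta_ia\xi_{i,t-k+1})$, which has the stated score.

We obtain a stationary trajectory by taking a base trajectory, adding independent keys and share randomness, and setting $a_{i,t}=x_{i,t}\xi_{i,t-k+1}$. It is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. The rewards and $Q$ are unchanged.

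Let $m=k+\ell-1$. The critic's input contains exactly the keys of agents in $S$ with times in $(-m,0]$. These unlock the controls and shares with times in $(-\ell,0]$. Every older action or share in the input is masked by its own key from outside the input, and so is independent uniform noise. The unlocked shares determine signal $j$ if $C_j\subseteq S$, and are independent uniform noise otherwise.

Thus the input determines $D_\ell^S$, and its conditional law given the base trajectory depends only on $D^S_\ell$. This proves the formula. ∎

Below, $d_t$ always denotes an independent fair sign drawn during the transition from $t$ to $t+1$. We also use the following way of prescribing $Q$. If $Q_t$ is a mean-zero function of the base state at time $t$, then the reward $r_t=Q_t-\gamma Q_{t+1}$ makes $Q_0$ the solution of (1). The state may store any fixed number of past controls and coins.

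### A.4 Theorem 2: Matching Lower Bounds

The upper bounds are (6). For the lower bounds, set $\theta=0$, so that the controls are fair signs, $\psi_i=x_{i,0}$ and $F_i=1$. Write $\kappa=\kappa(\alpha)$ and $c_\ell=\alpha_\ell\gamma^\ell$ for $\ell\le L$, so that $\sum_\ell c_\ell^2=\kappa$.

In each construction we exhibit a mean-zero function $w$ of the decoded window such that $e=\psi+\gamma U^{-1}w-w$ has conditional mean zero given that window. By Lemma 2, this $w$ solves (3). By Lemma 1, the agent's bias is then $-\langle e,Q\rangle$.

**The bound $W\ge\kappa$.** Use no signals, and prescribe $Q=\sum_\ell c_\ell x_{1,-\ell}$. Then $\sigma^2=\kappa$. For agent 1, take
$$w=\sum_{u=0}^{\ell-1}\gamma^ux_{1,-u},\qquad e=\gamma^\ell x_{1,-\ell}.$$
The residual $e$ is independent of the decoded window. Hence $b_{1,\ell}=-\gamma^\ell c_\ell$ and $b_{1,\alpha}=-\kappa$, which gives $W\ge\kappa$.

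In the two remaining constructions we prescribe $Q=\sum_\ell c_\ell d_{-\ell}$. Again $\sigma^2=\kappa$, and now the rewards do not depend on the actions.

**The bound $W\ge\omega\kappa/4$.** Choose $\omega$ views of which none contains another, and one agent using each. For a chosen agent with controls $x_t$, create the signal
$$z_t=(x_{t-u}+d_{t-u})_{1\le u\le L},$$
whose audience is that agent's view. Each chosen critic decodes only its own signal. For $\ell\le L$, take
$$w=\sum_{u=0}^{\ell-1}\gamma^ux_{-u}+\sum_{u=\ell}^{\ell+L-1}\gamma^u\,\frac{x_{-u}+d_{-u}}2.$$
This is a function of the decoded window, and
$$e=\gamma^\ell\,\frac{x_{-\ell}-d_{-\ell}}2+\gamma^{\ell+L}\,\frac{x_{-\ell-L}+d_{-\ell-L}}2.$$
The window depends on $(x_{-\ell},d_{-\ell})$ only through their sum, so the first term has conditional mean zero by symmetry. The second term is independent of the window, and it is orthogonal to $Q$ because $\ell+L>L$.

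Each chosen agent therefore has bias $\gamma^\ell c_\ell/2$ at depth $\ell$, and averaged bias $\kappa/2$. This gives $W\ge\omega\kappa/4$.

**The bound $W\ge p\kappa$ for $\gamma=1$.** List the distinct views as $S^1,\dots,S^p$ in order of nondecreasing size. Then $S^{j'}\subseteq S^j$ implies $j'\le j$. Relabel the agents so that agent $j$ uses $S^j$ for $j\le p$.

*Step 1: one scoreboard.* Let $Z=\{0,\dots,M-1\}$ with $M\ge2$. Define $\Phi$ on $Z\times\{\pm1\}^2$ by
$$\Phi(z,x,d)=\begin{cases}\big(z+\frac{x+d}2,\ x,\ d\big)&\text{if }z+\frac{x+d}2\in Z,\\[2pt](z,\,-x,\,-d)&\text{otherwise.}\end{cases}$$
We call the second case a reflection. The map $\Phi$ is a bijection, since it fixes the triples with $x\ne d$ and permutes the other $2M$ triples in one cycle. If $\Phi(z,x,d)=(z',x',d')$, then in both cases
$$x+2z-2z'=-d'. \tag{8}$$

*Step 2: scoreboards in series.* Set $d^0_t=d_t$. For $j=1,\dots,p$ in order, let
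$$(z_{j,t+1},\ x'_{j,t},\ d^j_t)=\Phi(z_{j,t},\ x_{j,t},\ d_t^{j-1}).$$
Signal $z_j$ has audience $S^j$. The first $j$ stages compose to a bijection
$$(z_{1:j,t},\ x_{1:j,t},\ d_t)\longmapsto(z_{1:j,t+1},\ x'_{1:j,t},\ d^j_t). \tag{9}$$
Taking $j=p$ shows that the uniform law on $Z^p$ is stationary. The scoreboard chain is irreducible: the inputs $x_{j,t}=d_t$ and $x_{i,t}=-d_t$ for $i\ne j$ move only scoreboard $j$, by one step in direction $d_t$ whenever that step stays in $Z$.

In stationarity the left side of (9) is uniform, and hence so is the right side. Thus $d^j_t$ is a fair sign independent of $z_{1:j,t+1}$.

*Step 3: the residual.* The decoded window of critic $j$ contains scoreboard $j$ and no scoreboard of larger index. It is therefore a function of $z_{1:j,-\ell+1}$ and of the controls and coins at times after $-\ell$. By Step 2, it is independent of $d^j_{-\ell}$. Take
$$w=\sum_{u=0}^{\ell-1}x_{j,-u}+2z_{j,-\ell+1}-(M-1).$$
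By (8),
$$e=x_{j,-\ell}+2z_{j,-\ell}-2z_{j,-\ell+1}=-d^j_{-\ell}.$$
Hence $b_{j,\ell}=\langle d^j_{-\ell},Q\rangle$.

*Step 4: large scoreboards.* The input to each stage is uniform, so each stage reflects with probability $1/(2M)$. It follows that $\Pr(d_t^j\ne d_t)\le p/(2M)$ and $\|d^j_t-d_t\|^2\le2p/M$. Therefore
$$|b_{j,\ell}-c_\ell|\le\sigma\sqrt{2p/M}\qquad(j\le p,\ \ell\le L).$$
As $M\to\infty$, the averaged bias of each of the $p$ agents tends to $\kappa$. Since $\sigma^2=\kappa$, this gives $W\ge p\kappa$.

**The limit $\gamma\to1$.** Fix $M$ and $Q$ in the last construction, and use the reward $Q_t-\gamma Q_{t+1}$. The operator $I-\gamma P_\ell U^{-1}$ is invertible on $H_\ell$ for all $\gamma\in(0,1]$. So $w$, $e$ and the biases are continuous at $\gamma=1$. Letting first $\gamma\to1$ and then $M\to\infty$ gives $W/\kappa\to p$. ∎

### A.5 Proposition 1: Opposite Gradients

Apply Lemma 2 to the Receipt Game. In version A, the signal $z_t$ has audience $\{1\}$ and the signal $d_{t-1}$ has audience $\{2\}$. In version B, the only signal is $z_t$, with audience $\{1,2\}$.

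Future centered rewards have conditional mean zero given $\mathcal F_0$. Hence
$$Q=r=d_{-1}-\tfrac\gamma4\psi_1,\qquad g_1=-\tfrac\gamma4\operatorname{sech}^2\theta_1.$$
The centralized critic in version A has $Q$ in its input space, so it equals $Q$. Agent 1's decentralized critic in version B decodes only $x_0$, so it equals $-\frac\gamma4\psi_1$. Both give the true gradient.

The other two critics decode $(z_0,x_0)$, together with agent 2's irrelevant control in the centralized case. Let $\varphi(z)=\mathbb E[d_{-1}\mid z_0=z]$, so that $\varphi(\pm2)=\pm1$. Then
$$\mathbb E[\varphi(z_1)\mid x_0=1]-\mathbb E[\varphi(z_1)\mid x_0=-1]=\frac{1+\varphi(0)}2-\frac{\varphi(0)-1}2=1.$$
Since $\varphi(z_1)$ has mean zero and depends on the window only through $x_0$, its projection is $\psi_1/2$. For $q=\varphi(z_0)+\frac\gamma4\psi_1$ we therefore have
$$P_1(r+\gamma Uq)=\varphi(z_0)-\tfrac\gamma4\psi_1+\tfrac\gamma2\psi_1=q.$$
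This is the unique fixed point, and $\mathbb E[\psi_1q]=+\frac\gamma4\operatorname{sech}^2\theta_1$. ∎

### A.6 Proposition 2: Policy Gradient Variance

(a) Apply Lemma 2 with $\theta=0$. Give agent 1 the signal $(d_{t-1},\dots,d_{t-L})$ and agent 2 the signal $d_{t-L-1}$. Prescribe $Q=d_{-L-1}$, so that $r=d_{-L-1}-\gamma d_{-L}$.

The centralized critic equals $Q$. Agent 1's projection removes $d_{-L-1}$ and $d_0$ and preserves the coins between them. Substitution in (2) then verifies that
$$q_1^{\{1\}}=-\sum_{u=1}^L\gamma^ud_{u-L-1}.$$
The score $\psi_1$ is a fair sign independent of the coins. Both updates thus have mean $0=g_1$ and the stated variances.

(b) The variable $\hat A$ lies in $H_\ell^{S_i}$. It has conditional mean zero given everything up to time $0$ except $a_{i,0}$. It is therefore orthogonal to the subtracted baseline and to all $\mathcal F_{-1}$-measurable variables.

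Apply Lemma 1 with $\psi=\hat A$ and $j=1$. Since $e\perp\hat A$ and $\|e\|\le\gamma\|\hat A\|$,
$$\|\hat A\|^2=\langle\hat A,q_\ell^{S_i}\rangle=\langle\hat A-e,Q\rangle\le\sqrt{1+\gamma^2}\,\|\hat A\|\,\sigma.$$
The statement for convex combinations follows from the triangle inequality. ∎
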